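# Limits of Sequential Convexification for Recurrent Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu et al. (2022) keep a recurrent neural network (RNN) controller stabilizing during learning by projecting its weights onto a convex set built around the last Lyapunov certificate. We determine how far this set can be enlarged, and show that exponentially many convex sets can be needed.

For linear plants, we consider convex conditions on the closed-loop matrices, scaled by the current certificate. We require them to accept every loop covered by that certificate, and to accept decoupled copies of an accepted loop. Among such conditions that guarantee a certificate of the same type (up to closure), there is a largest one, and we give it explicitly. It can admit nearly twice as much loop gain through the neurons as the set of Gu et al. No condition of this kind exceeds the factor two, even if it only has to guarantee stability for tanh activations.

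For uncertain plants we assume only convexity in the weights. We construct plants of order $O(N)$ with time-varying polytopic uncertainty on which two controllers are joined by a constant-width tube of certified static gains. Every chain of overlapping convex sets of robustly stabilizing tanh RNNs between them has at least $2^{N-1}$ members, whatever the size of the network.

## 1 Introduction

Stability is a nonconvex constraint on the weights of a controller. Learning methods often handle it with a convex inner approximation that is rebuilt after each update. Gu et al. (2022) developed this approach for RNN controllers of partially observed systems. They describe the activations by sector bounds and linearize the Lyapunov condition at the previous certificate. Each policy gradient step is then projected onto the resulting linear matrix inequality (LMI).

They argue that this permits larger updates than earlier box constraints. They also suggest reducing conservatism further by using slope information about the activations. Two questions follow. How much larger could the convex set be? And could a better choice of sets always bring a reachable controller within a few projections?

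**Paper contributions.** For the first question we study *convex tests*. These are convex conditions on the scaled closed-loop matrices that accept everything covered by the current certificate and are preserved under decoupled copies. The LMI of Gu et al. is one.

- No convex test that is valid for tanh networks can more than double the loop gain through the neurons allowed by that LMI (Theorem 3.1). This holds whatever multipliers or Lyapunov functions justify the test.
- Among convex tests that guarantee a quadratic certificate with a diagonal multiplier, up to closure, one contains all the others (Theorem 3.2). A single LMI inside it already shows that the factor two is sharp (Corollary 3.3).
- The second question has a negative answer for uncertain plants. Any method whose consecutive iterates share a convex set of robustly stabilizing tanh RNNs can need exponentially many steps (Theorem 4.1). Here the sets may be tailored to the plant.

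**Paper outline.** Section 2 reviews earlier work. Section 3 treats a single projection for linear plants, and Section 4 counts projections for uncertain plants. Section 5 gives the example behind the factor two. Proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^*Px$. A star denotes the conjugate transpose. System matrices are real, and test vectors may be complex.

## 2 Related Work

**Convex Conditions for Neural Network Controllers.** The linearization used by Gu et al. appears in de Oliveira et al. (1999), Tobenkin et al. (2017) and Revay et al. (2020). Tran Dinh et al. (2012) study related sequential methods for bilinear matrix inequalities. Junnarkar et al. (2022, 2024) obtain LMIs for implicit networks after a nonlinear change of variables. Our results concern convexity in the weights and do not restrict such changes of variables. The preprint arXiv:2612.42821 studies obstructions to convexification and the convergence of an iterative LMI method. We know of no earlier characterization of a largest convex stability set for loops with neurons.

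**Numerical Radius.** Ando (1973) gave an LMI for the unit ball of the numerical radius. Without neurons, the condition of Gu et al. turns out to be this LMI. The closest precedent for Section 3 is Friedland and Tadmor (1984), who showed that the numerical radius is optimal among stability norms on complex matrices that are invariant under unitary similarity. The neuron-free case of Theorem 3.1 is a version of their result. With neurons, the natural extension of Ando's LMI is no longer optimal. Our maximality proof also uses the duality between diagonal multipliers and signals of balanced power, as in Megretski and Treil (1993) and Shamma (1994).

**Geometry of Stabilizing Sets.** Strictly proper full-order stabilizing controllers of a known plant form at most two components (Tang et al. 2023). Static decentralized gains can form exponentially many (Feng and Lavaei 2020). Blondel and Tsitsiklis (1997) and Ahmadi et al. (2026) prove hardness results for static feedback by encoding inequalities as stability conditions. Theorem 4.1 is an unconditional bound inside one component, and it allows arbitrary controller memory. It uses Nesterov's Chebyshev curve, for which Jarre (2013) proved an exponential lower bound on piecewise linear descent paths.

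## 3 Partially Observed Linear Systems

### 3.1 Problem Formulation

The plant is $x(k+1)=A_Gx(k)+B_Gu(k)$, $y(k)=C_Gx(k)$. The controller is

$$
\begin{aligned}
\xi(k+1)&=A_K\xi(k)+B_{K1}w(k)+B_{K2}y(k),\\
u(k)&=C_{K1}\xi(k)+D_{K1}w(k)+D_{K2}y(k),\\
v(k)&=C_{K2}\xi(k)+D_{K3}y(k),\qquad w(k)=\phi(v(k)).
\end{aligned}\tag{1}
$$

After the loop transformation of Gu et al., the state $\zeta=(x,\xi)\in\mathbb R^n$ obeys

$$
\zeta(k+1)=\mathcal A\zeta(k)+\mathcal B\,\tilde\phi(\mathcal C\zeta(k)).
$$

There are $m$ neurons, each with $|\tilde\phi_i(v_i)|\le|v_i|$. For tanh, $\tilde\phi(v)=2\tanh v-v$. The matrices $\mathcal A,\mathcal B,\mathcal C$ are affine in the transformed weights $\tilde\theta$.

Fix a rate $\rho\in(0,1]$. A *certificate* consists of $P\succ0$ and a diagonal $\Lambda\succ0$ such that

$$
\|\mathcal A\zeta+\mathcal Bz\|_P^2+\|\mathcal C\zeta\|_\Lambda^2\le\rho^2\|\zeta\|_P^2+\|z\|_\Lambda^2\quad\text{for all }\zeta,z.
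$$

Let $(\bar P,\bar\Lambda)$ be the certificate from the previous step, and scale the loop by it:

$$
M=\begin{bmatrix}A&B\\C&0\end{bmatrix}:=
\begin{bmatrix}\rho^{-1}\bar P^{1/2}\mathcal A\bar P^{-1/2}&\bar P^{1/2}\mathcal B\bar\Lambda^{-1/2}\\
\rho^{-1}\bar\Lambda^{1/2}\mathcal C\bar P^{-1/2}&0\end{bmatrix}.
$$

We also write $M=(A,B,C)$. The previous certificate is valid exactly when $\|M\|\le1$. Some certificate exists exactly when

$$
M^\top\operatorname{diag}(P,\Lambda)M\preceq\operatorname{diag}(P,\Lambda)\tag{2}
$$

for some $P\succ0$ and diagonal $\Lambda\succ0$.

To work with closed sets, we call $M$ *certifiable* if $tM$ has a certificate for every $t\in(0,1)$. We call $M$ *tanh-stable* if, for every $\rho'>\rho$, the tanh loop

$$
\zeta(k+1)=\rho A\zeta(k)+B\tilde\phi(\rho C\zeta(k))\tag{3}
$$

satisfies $\|\zeta(k)\|\le c\,(\rho')^k\|\zeta(0)\|$ for some $c$ and all initial states. This is the loop with $\bar P=I$ and $\bar\Lambda=I$. A certifiable loop has this property for all sector-bounded activations (Appendix A.1).

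Gu et al. project onto the weights for which

$$
\begin{bmatrix}I-\hat E&M^\top\\M&I+\hat E\end{bmatrix}\succeq0,\qquad \hat E=\operatorname{diag}(E_1,E),\tag{4}
$$

for some symmetric $E_1$ and diagonal $E$. Their variables are $Q_1=\bar P^{-1/2}(I+E_1)\bar P^{-1/2}$ and $Q_2=\bar\Lambda^{-1}(I+E)$. Let $\mathbf K_{\rm G}$ be the compact set of $M$ that satisfy (4). They also require $I+\hat E\succ0$, which removes only boundary points.

**Definition 3.1.** A *convex test* is a family $\mathbf K$ of sets of triples $(A,B,C)$, one set for each size $(n,m)$, such that:

1. each set is convex;
2. each set contains every $M$ of its size with $\|M\|\le1$;
3. if $(A,B,C)\in\mathbf K$, then $(I_h\otimes A,I_h\otimes B,I_h\otimes C)\in\mathbf K$ for all $h\ge1$.

Property 2 is recursive feasibility: the previous controller is accepted, whichever one it was. Property 3 holds for any LMI in which block diagonal copies of a solution are again a solution. In particular, $\mathbf K_{\rm G}$ is a convex test. Like (4), a convex test sees the plant only through $M$. It gives a convex set of weights for every plant.

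**Problem 1.** Find how large a convex test can be if its members must be certifiable, or only tanh-stable.

### 3.2 Frequency-Domain Form

**Lemma 3.1 (Ando 1973).** *Let $H_0=H_0^\top$ and $H_1$ be real. Then $H_0+\bar\lambda H_1+\lambda H_1^\top\succeq0$ for all $|\lambda|=1$ if and only if some real symmetric $W$ satisfies*

$$
\begin{bmatrix}W&H_1^\top\\H_1&H_0-W\end{bmatrix}\succeq0.\tag{5}
$$

The usual statement has $H_0=2I$ and complex matrices. This form follows by congruence, a limit for singular $H_0$, and taking real parts.

For $|\lambda|=1$, real diagonal $E$ and real scalars $s,r$, define

$$
\mathcal H(M,\lambda,E,s,r)=
\begin{bmatrix}
2(1-r)I-\bar\lambda A-\lambda A^\top&B&C^\top\\
B^\top&(1+r-s)I-E&0\\
C&0&(1+r+s)I+E
\end{bmatrix}.
$$

**Lemma 3.2.** *$M\in\mathbf K_{\rm G}$ if and only if there is a diagonal $E$ with $\mathcal H(M,\lambda,E,0,0)\succeq0$ for all $|\lambda|=1$.*

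The proof is in Appendix A.2. Without neurons, the condition reads $|\zeta^*A\zeta|\le\|\zeta\|^2$. The projection of Gu et al. is then onto a ball of the numerical radius.

### 3.3 A Bound for All Convex Tests

**Theorem 3.1 (Factor Two).** *Let $\mathbf K$ be a convex test whose members are tanh-stable. Then every $(A,B,C)\in\mathbf K$ satisfies*

$$
|\zeta^*A\zeta|+\tfrac14\big(\|B^\top\zeta\|^2+\|C\zeta\|^2\big)\le\|\zeta\|^2\quad\text{for all }\zeta\in\mathbb C^n.\tag{6}
$$

*Consequently $(A,B/\sqrt2,C/\sqrt2)\in\mathbf K_{\rm G}$.*

The proof is in Appendix A.4. Dividing $B$ and $C$ by $\sqrt2$ halves the loop gain through the neurons and leaves the linear part unchanged. The hypothesis concerns only the true stability of (3). The bound therefore covers convex tests based on slope restrictions, dynamic multipliers, repeated activations or nonquadratic Lyapunov functions.

**Remark 3.1.** Property 3 cannot be dropped. Consider the real $2\times2$ matrices with $\|A+A^\top\|\le2$ and $(a_{11}+a_{22})^2+(a_{12}-a_{21})^2\le4$. They form a convex set containing all contractions. The first inequality bounds real eigenvalues by one in modulus. The second gives $\det A\le1$, which bounds nonreal ones. Yet the set contains $\left[\begin{smallmatrix}1&\sqrt3/2\\-\sqrt3/2&0\end{smallmatrix}\right]$, whose numerical radius is $\sqrt{9/8}$.

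### 3.4 The Largest Convex Stability Set

We now let the two scalars depend on the frequency:

$$
\mathbf K_\star=\big\{M:\ \exists E\text{ diagonal}\ \ \forall\,|\lambda|=1\ \ \exists s\in\mathbb R,\ r\ge0:\ \ \mathcal H(M,\lambda,E,s,r)\succeq0\big\}.
$$

**Theorem 3.2 (Largest Convex Test).**

*(a) $\mathbf K_\star$ is a closed convex test, it contains $\mathbf K_{\rm G}$, and its members are certifiable. If its defining inequality is strict at every frequency, then (2) holds strictly with $\Lambda=e^{-E}$ and some $P\succ0$.*

*(b) Every convex test whose members are certifiable is contained in $\mathbf K_\star$.*

The proof is in Appendix A.5. A multiplier that depends on frequency is not normally valid for a sector-bounded activation. Here $s$ enters the resulting inequality as a factor $e^{-s}$ on both sides and cancels, so the certificate is static.

Choosing $r=0$ and $s=s_1\operatorname{Re}\lambda$ gives a finite LMI. Let $\mathbf K_1$ be the set of $M$ for which (5) holds for some $W$, diagonal $E$ and $s_1\in\mathbb R$, with

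$$
H_0=\begin{bmatrix}2I&B&C^\top\\B^\top&I-E&0\\C&0&I+E\end{bmatrix},\qquad
H_1=\operatorname{diag}\!\big(-A,\,-\tfrac{s_1}2I,\,\tfrac{s_1}2I\big).
$$

This LMI has size $2(n+2m)$ and is jointly affine in $(\tilde\theta,W,E,s_1)$.

**Corollary 3.3.** *$\mathbf K_1$ is a convex test with $\mathbf K_{\rm G}\subseteq\mathbf K_1\subseteq\mathbf K_\star$. For both $\mathbf K_1$ and $\mathbf K_\star$, the least $g$ such that $(A,B/\sqrt g,C/\sqrt g)\in\mathbf K_{\rm G}$ for all members is $g=2$.*

The inclusions follow from Lemmas 3.1 and 3.2. Theorem 3.1 gives $g\le2$, and Section 5 gives $g\ge2$.

**Remark 3.2.** The strict form of this LMI can replace (4) in projected policy gradient. The next multiplier is $\bar\Lambda e^{-E}$, and the next Lyapunov matrix comes from the bounded real lemma. In the new scaling $\|M\|<1$, so the next LMI is strictly feasible.

## 4 Partially Observed Systems with Uncertainty

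Gu et al. also treat plants of the form

$$
x(k+1)=A_Gx(k)+B_{G1}q(k)+B_{G2}u(k),\quad p=C_{G1}x,\quad y=C_{G2}x,\quad q=\Delta(p).\tag{7}
$$

We take $q(k)=\Delta(k)p(k)$, where $\Delta(k)$ varies arbitrarily in a polytope. It is described by the static quadratic constraints that hold on the whole polytope. A controller is *robustly stabilizing* if, with $\xi(0)=0$, the ratio $\|x(k)\|/(\rho^k\|x(0)\|)$ is bounded uniformly over $k$, $x(0)\ne0$ and $\Delta(\cdot)$. This is what their robust LMI guarantees.

In any recursively feasible convex method, consecutive iterates lie in a common convex set of robustly stabilizing weights. We use only this property. For a tanh RNN, define the *direct gain*

$$
\kappa(\theta)=D_{K2}+D_{K1}D_{K3}.
$$

It is the derivative of $u(0)$ with respect to $y(0)$ at the origin.

**Theorem 4.1 (Exponentially Many Projections).** *There is an absolute constant $c>0$ such that, for every $N\ge1$ and $\rho\in(0,1]$, some plant (7) has the following properties. It has $24N+12$ states, $2N+2$ inputs, one measurement, and entries bounded by $1/c$. Write $\kappa^\pm=(\pm1,1,\dots,1)^\top$.*

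*(a) There is a curve from $\kappa^+$ to $\kappa^-$ such that every static gain within $\ell_\infty$ distance $c$ of it satisfies the robust LMI of Gu et al. for some $(\bar P,\bar\Lambda)$, with $\operatorname{cond}(P)\le1/(c\rho^2)$. A chain of $O(4^N)$ convex sets of such gains joins $\kappa^+$ to $\kappa^-$.*

*(b) Let $\theta^0,\dots,\theta^T$ be tanh RNNs (1) of any common size. Suppose that each consecutive pair lies in a convex set of robustly stabilizing weights, either original or transformed. If $\kappa(\theta^0)=\kappa^+$ and the first entry of $\kappa(\theta^T)$ is nonpositive, then $T\ge2^{N-1}$.*

Changing the sign of one gain thus takes exponentially many projections, for every reward and learning rate. Larger networks and better stability conditions do not help.

The proof is in Appendix A.6. Random sign changes in the uncertainty cancel the contribution of the controller's memory. Routh–Hurwitz conditions then confine the direct gain to a tube that oscillates exponentially often.

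## 5 Example

Take $\rho=1$, $0<a<1$, and the stabilizable and detectable plant

$$
A_G=\begin{bmatrix}a&0\\0&-a\end{bmatrix},\qquad B_G=\begin{bmatrix}1\\0\end{bmatrix},\qquad C_G=\begin{bmatrix}0&1\end{bmatrix}.
$$

Use one neuron, $u=b\,\tilde\phi(by)$, with $\bar P=I$ and $\bar\Lambda=1$. Then $M=(A_G,bB_G,bC_G)$. Put $\tau=\operatorname{Re}\lambda$. After a permutation, $\mathcal H(M,\lambda,e,s,0)$ is the direct sum of

$$
\begin{bmatrix}2(1-a\tau)&b\\b&1-s-e\end{bmatrix}\quad\text{and}\quad
\begin{bmatrix}2(1+a\tau)&b\\b&1+s+e\end{bmatrix}.
$$

With $s=0$, both are positive semidefinite for all $\tau\in[-1,1]$ exactly when $b^2\le2(1-a)(1-|e|)$. Hence

$$
M\in\mathbf K_{\rm G}\iff b^2\le2(1-a).
$$

With $e=0$ and $s=-a\tau$, both conditions become $b^2\le2(1-a^2\tau^2)$. Hence $M\in\mathbf K_1$ for $b^2=2(1-a^2)$. The ratio of the two thresholds is $1+a$, which tends to two.

The neuron drives a mode near $\lambda=1$ and reads a mode near $\lambda=-1$. The two modes favor opposite changes of the multiplier, and (4) must use one change for both. For $b^2$ strictly between the thresholds, the gap persists under small perturbations of $M$, including those that close a feedback path through the neuron.

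## 6 Conclusion

Within the class of convex tests, the stability set of Gu et al. is optimal for linear controllers. With neurons it can be improved by exactly a factor two in loop gain, and the certifiable tests have a largest member. These bounds do not cover sets tailored to one plant, or sets that omit some controllers covered by the previous certificate.

The exponential bound for uncertain plants covers both kinds of set. To avoid it, a method must leave the stabilizing set, jump between disjoint convex sets, or change variables. We have not determined the largest convex test for uncertain plants or measured the effect of the new LMI on learning.

# Supplementary Material

## A Proofs

Besides Lemma 3.1, we use two standard results.

- *Bounded real lemma* (Zhou et al. 1996). If $A$ is Schur stable and $\|C(\lambda I-A)^{-1}B\|<1$ for all $|\lambda|=1$, then (2) holds strictly with $\Lambda=I$ and some $P\succ0$.
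- *Joint numerical range* (Au-Yeung and Poon 1979). Three Hermitian forms map the unit sphere of $\mathbb C^d$, $d\ge3$, onto a convex subset of $\mathbb R^3$.

We also use the identity

$$
\mathcal H(tM,\lambda,tE,ts,tr)=t\,\mathcal H(M,\lambda,E,s,r)+(1-t)\operatorname{diag}(2I,I,I).\tag{8}
$$

### A.1 Certifiable Loops Are Stable

Let $D$ be diagonal with $\|D\|\le1$. If $\|M\|\le1$, applying $M$ to $(\zeta,\pm DC\zeta)$ gives $\|A\pm BDC\|\le1$. For $t\in(0,1)$, the matrix $tA+BDC$ is a convex combination of $A+BDC$ and $-(A-BDC)$, so it is also a contraction.

Now let $M$ be certifiable. Apply this observation to $tM$ in the coordinates of its certificate. It shows that $A+BDC$ has norm at most $t^{-2}$ in a norm that does not depend on $D$. A sector-bounded activation acts at each time as some such $D$. The loop therefore converges at rate $\rho/t^2$ for every $t<1$. ∎

### A.2 Proof of Lemma 3.2

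Evaluating (4) on $(\zeta,-\lambda z,-\lambda\zeta,v)$ gives the form of $\mathcal H(M,\lambda,E,0,0)$ on $(\zeta,z,v)$. This proves necessity.

For sufficiency, (8) and the closedness of $\mathbf K_{\rm G}$ allow us to assume $\mathcal H\succ0$. Put

$$
U=C^\top(I+E)^{-1}C,\qquad V=B(I-E)^{-1}B^\top.
$$

A Schur complement gives $2I-U-V-\bar\lambda A-\lambda A^\top\succeq0$ on the unit circle. By Lemma 3.1, some $W$ satisfies

$$
\begin{bmatrix}W&A^\top\\A&2I-U-V-W\end{bmatrix}\succeq0.
$$

With $E_1=I-W-U$, this matrix is the Schur complement of the blocks $I-E$ and $I+E$ in (4). ∎

### A.3 Probes

A *probe* is a tuple $(\lambda,\zeta,z,v)$ with $|\lambda|=1$, $0\ne\zeta\in\mathbb C^n$, $z,v\in\mathbb C^m$ and $\|z\|=\|v\|\le\|\zeta\|$. In Appendices A.3–A.5, write $x=(\zeta,z)$ and $y=(\lambda\zeta,v)$. The *excess* of $M$ on the probe is

$$
\chi=\operatorname{Re}(y^*Mx)-\|x\|^2.
$$

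Let $\mathbf K$ be a convex test, let $M\in\mathbf K$, and take $J$ probes. We construct a real contraction with zero lower right block that maps each $x_j$ to $y_j$, after passing to copies.

Put $h=2J+1$ and $f_j=h^{-1/2}(e^{2\pi\mathrm i jk/h})_{k=1}^h$. The vectors $f_j,\bar f_j$, $1\le j\le J$, are orthonormal. Replace $M$ by its $h$ copies, which lie in $\mathbf K$. Replace $\zeta_j,z_j,v_j$ by their tensor products with $f_j$. Norms and excesses do not change. Vectors belonging to different probes or conjugate probes are now orthogonal.

With $b_j=\|z_j\|/\|\zeta_j\|\in[0,1]$, define

$$
M_0=\sum_{j=1}^J\frac{2}{\|\zeta_j\|^2}\operatorname{Re}
\begin{bmatrix}\lambda_j(1-b_j^2)\zeta_j\zeta_j^*&\lambda_j\zeta_jz_j^*\\v_j\zeta_j^*&0\end{bmatrix}.\tag{9}
$$

In orthonormal bases, $M_0$ is the direct sum of a zero block, the blocks

$$
\begin{bmatrix}\lambda_j&0\\0&1\end{bmatrix}\begin{bmatrix}1-b_j^2&b_j\\b_j&0\end{bmatrix},
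$$

and their conjugates. When $b_j=0$, the block reduces to the scalar $\lambda_j$. The symmetric factor has eigenvalues $1$ and $-b_j^2$. Hence

$$
\|M_0\|\le1,\qquad M_0x_j=y_j,\qquad y_j^*M_0=x_j^*.\tag{10}
$$

Write $M_0=(A_0,B_0,C_0)$ and $M-M_0=(\dot A,\dot B,\dot C)$. Properties 1 and 2 give

$$
M_t=(1-t)M_0+tM\in\mathbf K\quad\text{for }t\in[0,1].
$$

By (10), $\operatorname{Re}\big(y_j^*(M-M_0)x_j\big)=\chi_j$.

### A.4 Proof of Theorem 3.1

Let $\Phi$ be the map in (3). The maps $\Phi(\epsilon\zeta)/\epsilon$ converge locally uniformly to $\rho(A+BC)\zeta$ as $\epsilon\to0$. They converge to $\rho(A-BC)\zeta$ as $\epsilon\to\infty$. The exponential bound passes to both limits. Thus $A\pm BC$ have spectral radius at most one for every member of $\mathbf K$.

Fix a sign $\sigma=\pm1$ and a single probe with $v=\sigma z$ and $\lambda$ nonreal. Apply Appendix A.3, and let $N_t=A_t+\sigma B_tC_t$. From (9),

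$$
N_0=2\operatorname{Re}(\lambda\zeta\zeta^*)/\|\zeta\|^2.
$$

So $\lambda$ is a simple eigenvalue of $N_0$, with $\zeta$ as both left and right eigenvector. Its continuation $\lambda(t)$ is differentiable. Since $\sigma C_0\zeta=z$ and $\sigma\zeta^*B_0=\lambda v^*$,

$$
\bar\lambda\,\lambda'(0)\|\zeta\|^2=\bar\lambda\zeta^*(\dot A\zeta+\dot Bz)+v^*\dot C\zeta=y^*(M-M_0)x.
$$

We have $|\lambda(t)|\le1$ for small $t\ge0$. Taking real parts gives $\chi\le0$. By continuity this also holds for $\lambda=\pm1$.

Return to the original dimensions. Let $\|\zeta\|=1$, and choose $\lambda$ with $\bar\lambda\zeta^*A\zeta=|\zeta^*A\zeta|$. Put $g_\sigma=\lambda B^\top\zeta+\sigma C\zeta$. We have shown that

$$
|\zeta^*A\zeta|+\operatorname{Re}(z^*g_\sigma)-\|z\|^2\le1\quad\text{whenever }\|z\|\le1.
$$

Unit vectors $z$ give $\|g_\sigma\|\le2$. We may therefore take $z=g_\sigma/2$, which gives $|\zeta^*A\zeta|+\|g_\sigma\|^2/4\le1$. Averaging over $\sigma$ proves (6).

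By a Schur complement, (6) says that $\mathcal H\big((A,B/\sqrt2,C/\sqrt2),\lambda,0,0,0\big)\succeq0$ for all $|\lambda|=1$. Lemma 3.2 completes the proof. ∎

### A.5 Proof of Theorem 3.2

If $m=0$, then $\mathbf K_\star=\mathbf K_{\rm G}$. The argument below for (a) still applies, and (b) follows from Theorem 3.1 and Appendix A.1. We therefore assume $m\ge1$, and write $E=\operatorname{diag}(e_1,\dots,e_m)$.

**Part (a).** The matrix $\mathcal H$ is affine in $(M,E,s,r)$ and is compatible with copies. Lemma 3.2 shows that $\mathbf K_\star\supseteq\mathbf K_{\rm G}$. Hence $\mathbf K_\star$ is a convex test.

For closedness, absorb a multiple of $I$ into $s$ so that $e_1=0$. The diagonal blocks of $\mathcal H$ give $r\le1+\|A\|$ and $|e_i+s|\le1+r$. Along a convergent sequence of members, $E$ therefore has a convergent subsequence. For each fixed $\lambda$, so does $(s,r)$. The limits satisfy the defining inequality.

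By (8), it remains to prove the assertion about strict inequalities. Strictness and $r\ge0$ give $|\zeta^*A\zeta|<1$ for all unit $\zeta$, so $A$ is Schur stable.

Fix $|\lambda|=1$ and $z\ne0$. Put $\zeta=(\lambda I-A)^{-1}Bz$ and $v=C\zeta$. We claim that

$$
v^*e^{-E}v<z^*e^{-E}z.\tag{11}
$$

This is clear if $\zeta=0$. Otherwise scale so that $\|\zeta\|=1$, and put $a=|\zeta^*A\zeta|<1$. Choose $|\mu|=1$ with $\bar\mu\zeta^*A\zeta=a$, and take the scalars $s,r$ for the frequency $\mu$. Define

$$
L_\pm=(1+r)I\pm(E+sI)\succ0,\qquad
\beta=\|L_-^{-1/2}B^\top\zeta\|,\qquad
\gamma=\|L_+^{-1/2}v\|.
$$

A Schur complement gives $\beta^2+\gamma^2<2(1-r-a)$. Hence $r<1$ and

$$
\beta\gamma<1-r-a\le(1-r)(1-a).
$$

The state equation gives

$$
1-a\le|\zeta^*(\lambda I-A)\zeta|=|\zeta^*Bz|\le\beta\|L_-^{1/2}z\|.
$$

Combining these yields $\gamma<(1-r)\|L_-^{1/2}z\|$, or equivalently

$$
v^*\big((1-r)L_+\big)^{-1}v<z^*(1-r)L_-z.
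$$

Apply $1+\tau\le e^\tau$ to both positive factors of each diagonal entry of $(1-r)L_\pm$. This gives $(1-r)L_\pm\preceq e^{\pm(E+sI)}$. Therefore $v^*e^{-E-sI}v<z^*e^{-E-sI}z$, and cancelling $e^{-s}$ proves (11).

The bounded real lemma, applied to $(A,Be^{E/2},e^{-E/2}C)$, now gives (2) strictly with $\Lambda=e^{-E}$.

**Part (b).** Let $\mathbf K$ be a convex test with certifiable members, and let $M\in\mathbf K$. Call a finite family of probes *balanced* if

$$
\sum_j|z_{j,i}|^2=\sum_j|v_{j,i}|^2\quad\text{for every neuron }i.
$$

*Step 1: every balanced family has $\sum_j\chi_j\le0$.*

By continuity we may assume that:

- the $2J$ numbers $\lambda_j,\bar\lambda_j$ are distinct;
- $0<\|z_j\|<\|\zeta_j\|$ for every $j$;
- $v_1$ has no zero entry.

To arrange this, perturb the frequencies, enlarge each $\zeta_j$ slightly, and replace zero pairs $(z_j,v_j)$ by small equal vectors. Then add a small first probe in which $z=v$ has no zero entry. These changes preserve balance.

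Apply Appendix A.3. The entries of each $f_j$ have equal modulus, so the family is balanced at every neuron of every copy. The vector $v_1$ still has no zero entry.

The matrix $A_0$ is Schur stable. The transfer function of $M_0$ at $\mu$ is an orthogonal sum of a zero block, the scalar functions

$$
\frac{\lambda_jb_j^2}{\mu-\lambda_j(1-b_j^2)},
$$

and the corresponding functions for the conjugate probes. On the unit circle, the displayed function has modulus less than one except at $\mu=\lambda_j$, where it equals one. Let $T_j$ be the transfer matrix of $M_0$ at $\lambda_j$. Then $T_j$ is a contraction and $T_jz_j=v_j$. Moreover, $\|T_j^*u\|=\|u\|$ only if $u$ is a multiple of $v_j$.

For small $t>0$, the triple $(1-t^2)M_t$ has a certificate $(P_t,\Lambda_t)$. Normalize it so that $\|\Lambda_t\|=1$. Let $T_j(t)$ be the transfer matrix of this triple at $\lambda_j$, and expand

$$
T_j(t)=T_j+t\dot T_j+O(t^2).
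$$

By (10), $(\lambda_jI-A_0)^{-1}B_0z_j=\zeta_j$ and $v_j^*C_0(\lambda_jI-A_0)^{-1}=\bar\lambda_j\zeta_j^*$. Hence

$$
\operatorname{Re}(v_j^*\dot T_jz_j)=\operatorname{Re}\big(y_j^*(M-M_0)x_j\big)=\chi_j.\tag{12}
$$

On a sinusoidal trajectory, the terms in $P_t$ cancel from (2). This leaves $T_j(t)^*\Lambda_tT_j(t)\preceq\Lambda_t$. Evaluate on $z_j$, sum over $j$, and use balance to obtain

$$
2t\sum_j\operatorname{Re}(v_j^*\Lambda_t\dot T_jz_j)+O(t^2)\le0.\tag{13}
$$

Choose a sequence $t\to0$ along which $\Lambda_t\to\Lambda_0$. We show that $\Lambda_0=I$.

Each matrix $\Lambda_0-T_j^*\Lambda_0T_j$ is positive semidefinite. By balance, their values on the vectors $z_j$ sum to zero. So each annihilates its $z_j$, which means that

$$
\Lambda_0z_j=T_j^*\Lambda_0v_j.
$$

In particular, $\|\Lambda_0z_j\|\le\|\Lambda_0v_j\|$. Balance, applied to the diagonal matrix $\Lambda_0^2$, forces equality for every $j$. Thus $\Lambda_0v_1$ is a multiple of $v_1$. Since $v_1$ has no zero entry and $\|\Lambda_0\|=1$, we get $\Lambda_0=I$.

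Dividing (13) by $t$ and using (12) completes Step 1.

*Step 2: construction of $E$.*

Work in the original dimensions. To each probe with $\|\zeta\|^2+\|z\|^2+\|v\|^2=1$, associate the point

$$
(\chi,d)\in\mathbb R^{1+m},\qquad d_i=|v_i|^2-|z_i|^2.
$$

Let $\Omega$ be the convex hull of these points, which is compact. Convex weights can be absorbed into the vectors of the probes. Step 1 therefore shows that points of $\Omega$ with $d=0$ have $\chi\le0$.

Fix $\eta>0$, and strictly separate $\Omega$ from the half-line $\{(\chi,0):\chi\ge\eta/2\}$. The separating functional has a nonzero coefficient of $\chi$, because $\Omega$ contains points with $d=0$. After normalization we obtain $e\in\mathbb R^m$ such that

$$
2\chi-e^\top d<\eta\quad\text{on }\Omega.
$$

Put $E=\operatorname{diag}(e)$. The form of $\mathcal H(M,\lambda,E,0,0)$ on $(\zeta,-\bar\lambda z,-v)$ equals $-2\chi+e^\top d$, and so exceeds $-\eta$ on normalized probes.

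*Step 3: construction of $s$ and $r$.*

Fix $\lambda$. For $w=(\zeta,z,v)\in\mathbb C^{n+2m}$, define

$$
\begin{aligned}
h_1&=w^*\big(\mathcal H(M,\lambda,E,0,0)+\eta I\big)w,\\
h_2&=\|v\|^2-\|z\|^2,\\
h_3&=2\|\zeta\|^2-\|z\|^2-\|v\|^2.
\end{aligned}
$$

Their joint range on the unit sphere is compact and convex, since $n+2m\ge3$. By Step 2 it misses the cone $\{h_1\le0,\ h_2=0,\ h_3\ge0\}$. Strict separation gives $\alpha\ge0$, $r\ge0$ and $s\in\mathbb R$ with

$$
\alpha h_1+sh_2-rh_3>0\quad\text{on the unit sphere}.
$$

Taking $z=v=0$ shows that $\alpha>0$, so we may set $\alpha=1$. The inequality then says that $\mathcal H(M,\lambda,E,s,r)\succ-\eta I$.

By (8), $M/(1+\eta)\in\mathbf K_\star$. Letting $\eta\to0$ and using closedness gives $M\in\mathbf K_\star$. ∎

### A.6 Proof of Theorem 4.1

**The plant.** Let $d=2N+2$ and $\varepsilon=1/20$. For each $j=1,\dots,d-1$, define two triples of affine functions of $\kappa\in\mathbb R^d$:

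| $\alpha$ | $\beta$ | $\gamma$ | $\alpha\beta-\gamma$ |
|---|---|---|---|
| $2+\kappa_j$ | $4+2\kappa_j$ | $9-\varepsilon+8\kappa_j+\kappa_{j+1}$ | $\varepsilon+(2\kappa_j^2-1-\kappa_{j+1})$ |
| $2+\kappa_j$ | $4-2\kappa_j$ | $7-\varepsilon-\kappa_{j+1}$ | $\varepsilon-(2\kappa_j^2-1-\kappa_{j+1})$ |

Number these $L=4N+2$ triples by $l$, and set

$$
F_{ll}(\kappa)=\begin{bmatrix}-\alpha_l&1&0\\-\beta_l&0&1\\-\gamma_l&0&0\end{bmatrix}.
$$

This matrix has characteristic polynomial $s^3+\alpha_ls^2+\beta_ls+\gamma_l$.

Let $F_0$ be block diagonal with blocks $F_{ll}(0)$. Let $F_1\kappa$ stack the linear parts of the vectors $-(\alpha_l,\beta_l,\gamma_l)^\top$. Let $F_2$ be the row consisting of $L$ copies of $(1,0,0)$. Then

$$
F(\kappa)=F_0+F_1\kappa F_2
$$

has diagonal blocks $F_{ll}(\kappa)$. Let $\Pi_l$ be the coordinate projection onto block $l$.

The plant has state $x=(x_a,x_b)\in\mathbb R^{3L}\times\mathbb R^{3L}$ and dynamics

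$$
\begin{aligned}
x_a(k+1)&=\Delta(k)x_b(k),\qquad \Delta(k)\in\operatorname{conv}\{\pm\Pi_1,\dots,\pm\Pi_L\},\\
x_b(k+1)&=\rho^2\big((I+\eta F_0)x_a(k)+\eta F_1u(k)\big),\\
y(k)&=F_2x_a(k).
\end{aligned}
$$

This has the form (7), with $p=x_b$ and $q=\Delta p$. We take $\eta=c_0/N$ for a small absolute constant $c_0$ chosen below.

**Part (a).** Consider the curve

$$
\kappa_j(\tau)=\cos(2^{j-1}\tau),\qquad 0\le\tau\le\pi.
$$

It joins $\kappa^+$ to $\kappa^-$ and satisfies $\kappa_{j+1}=2\kappa_j^2-1$. Along it, every triple has $\alpha>0$, $\gamma>0$ and $\alpha\beta-\gamma=\varepsilon$. The diagonal blocks are therefore Hurwitz, and they range over a compact set independent of $N$.

By compactness and Lyapunov's equation, there are absolute constants $c_1\in(0,1)$ and $C_1$ with the following property. For every $\kappa$ within $\ell_\infty$ distance $c_1$ of the curve, there are matrices $X_l$ with

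$$
C_1^{-1}I\preceq X_l\preceq C_1I,\qquad F_{ll}(\kappa)^\top X_l+X_lF_{ll}(\kappa)\preceq-I.
$$

Put $X=\operatorname{diag}(X_1,\dots,X_L)$, $S=I+\eta F(\kappa)$ and $Y=S^\top XS$.

Every $3\times3$ block of $F(\kappa)$ is bounded by an absolute constant. So for some absolute $C_2$, we have $\|F(\kappa)\|\le C_2N$, and $\|F(\kappa)w\|_X^2\le C_2N\|w\|^2$ whenever $w$ is supported in one block. For such $w$,

$$
\|w\|_Y^2\le\|w\|_X^2-\eta\|w\|^2+C_2N\eta^2\|w\|^2.
$$

Choose $c_0=1/(2C_2)$. Then $\|w\|_Y\le\|w\|_X$ for these $w$. Also $\|S-I\|\le1/2$, so the eigenvalues of $Y$ lie between positive absolute constants.

For every $p$ we now have $\|\Pi_lp\|_Y\le\|\Pi_lp\|_X\le\|p\|_X$. By convexity, the quadratic constraint

$$
\rho^2\big(\|p\|_X^2-\|q\|_Y^2\big)\ge0
$$

holds on the whole polytope.

Let $P=\operatorname{diag}(\rho^2Y,X)$. Under $u=\kappa y$, the next state is $x^+=(q,\rho^2Sx_a)$. For all $x$ and $q$,

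$$
\|x^+\|_P^2-\rho^2\|x\|_P^2+\rho^2\big(\|p\|_X^2-\|q\|_Y^2\big)=0.
$$

This is a certificate for the robust condition of Gu et al., and their LMI holds with $\bar P=P$. Any hidden states or neurons are given zero weights and identity blocks in the certificate. The condition number of $P$ is $O(\rho^{-2})$.

The curve has $\ell_\infty$ length at most $2\pi\,4^N$. Hence $O(4^N)$ overlapping cubes of radius $c_1$ centered on it form the required chain.

**Part (b).** We first show that the direct gain $\kappa$ of every robustly stabilizing tanh RNN satisfies

$$
|\kappa_{j+1}-(2\kappa_j^2-1)|\le\varepsilon,\qquad j=1,\dots,d-1.\tag{14}
$$

Scaling $x(0)$ to zero shows that the linearized controller obeys the same uniform bound $\|x(k)\|\le C\rho^k\|x(0)\|$. Since $\xi(0)=0$, this controller has the form

$$
u(k)=\kappa y(k)+\sum_{j=1}^kR_jy(k-j).
$$

Fix a block $l$. Start from $x_b(0)=0$ and $x_a(0)=w$ supported in that block. Let $\Delta(k)=0$ at even times, and let $\Delta(2i-1)=\sigma_i\Pi_l$, where the $\sigma_i$ are independent uniform signs. Then $x_a(k)$ depends only on $\sigma_1,\dots,\sigma_{\lfloor k/2\rfloor}$, and

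$$
x_a(2i)=\sigma_i\rho^2\Pi_l\Big[(I+\eta F(\kappa))x_a(2i-2)+\eta F_1\sum_{j=1}^{2i-2}R_jF_2x_a(2i-2-j)\Big].
$$

For $i\ge2$, the last sum does not depend on $\sigma_{i-1}$ or $\sigma_i$. For $i=1$ it is empty. Multiplying by $\sigma_1\cdots\sigma_i$ and taking expectations therefore removes it. By induction, identifying $w$ with its nonzero block,

$$
\mathbb E\big[\sigma_1\cdots\sigma_i\,x_a(2i)\big]=\rho^{2i}\big(I+\eta F_{ll}(\kappa)\big)^iw.
$$

The uniform bound shows that $I+\eta F_{ll}(\kappa)$ has bounded powers. The eigenvalues $s_1,s_2,s_3$ of $F_{ll}(\kappa)$ thus have nonpositive real parts. Consequently

$$
\alpha_l\beta_l-\gamma_l=-(s_1+s_2)(s_1+s_3)(s_2+s_3)\ge0.
$$

By the table, these inequalities are exactly (14).

Now join $\theta^0,\dots,\theta^T$ by line segments in the weights in which the sets are convex. Every point of this path is robustly stabilizing, so (14) holds along it. The direct gain equals $D_{K2}+D_{K1}D_{K3}$ in the original weights and $\tilde D_{K2}+\frac12D_{K1}D_{K3}$ in the transformed weights. In either case it is a polynomial of degree at most two on each segment.

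A *crossing* of $\kappa_j$ is a parameter interval at whose ends $\kappa_j\ge3/4$ and $\kappa_j\le-3/4$, in either order. We count crossings with disjoint interiors.

Initially $\kappa_1=\kappa_2=1$. At some later point $\kappa_1=0$, and there (14) gives $\kappa_2\le-1+\varepsilon$. So $\kappa_2$ has a crossing.

During a crossing, $\kappa_j$ takes the values $\pm1/\sqrt2$, $0$, $\mp1/\sqrt2$ in that order. Two applications of (14) give

$$
\begin{aligned}
|\kappa_j|=1/\sqrt2&\ \Longrightarrow\ \kappa_{j+2}\le-1+\varepsilon+2\varepsilon^2<-3/4,\\
\kappa_j=0&\ \Longrightarrow\ \kappa_{j+2}\ge2(1-\varepsilon)^2-1-\varepsilon>3/4.
\end{aligned}
$$

Each crossing of $\kappa_j$ thus contains two crossings of $\kappa_{j+2}$. It follows that $\kappa_{2N+2}$ has at least $2^N$ crossings.

Choose a zero of $\kappa_{2N+2}$ in the interior of each crossing. If three of these zeros lay on one segment, the quadratic $\kappa_{2N+2}$ would vanish on that segment. The segment would also contain the whole middle crossing, which is impossible. Each segment therefore contains at most two of the zeros, and $2T\ge2^N$. ∎
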